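# Pattern Synthesis in Nearly Linear Time for Strongly Coupled Log-Concave Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs priors of pattern theory on a periodic lattice with $N=n^d$ sites, where $d\ge2$ and $n$ is a power of two. The acceptor function is even and log-concave, with a polynomially bounded logarithmic derivative inside its support, and it may have a hard cutoff. The weight function is even, and its potential has second derivative between two positive constants. We show that such a prior can be sampled to within $\delta$ in total variation in an expected $N(\log(N/\delta))^C$ real-number operations, without a warm start and uniformly in the coupling parameter $0<\varepsilon\le1$. This covers the rectangular window and the anisotropic total variation prior. The same bound holds for posteriors under sitewise Gaussian noise of fixed variance, for most data generated by the model. The main step is a transport inequality that needs no uniform convexity of the interaction.

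*Key words and phrases:* pattern synthesis, mixed limits, critical slowing down, random Lipschitz functions, transport inequalities.

## 1. INTRODUCTION

Let $\mathcal S=\mathbf Z_n^d$ be the periodic lattice with $N=n^d$ sites and nearest neighbor edges. A *configuration* $y$ assigns a real number to each site. For an edge $e=(i,j)$ we write $\nabla_ey=y_i-y_j$. An *acceptor function* $A$, a *weight function* $Q$ and a *coupling parameter* $\varepsilon$ determine the prior

$$P(dy)=\frac1Z\prod_eA(\nabla_ey/\varepsilon)\prod_iQ(y_i)\,dy. \tag{1.1}$$

Drawing a configuration from $P$ is called *pattern synthesis*.

The usual method is stochastic relaxation, which updates one site at a time. It becomes slow in the *mixed case*, where $n$ is large and $\varepsilon$ is of order $1/n$, because correlations then extend across the lattice. Even the planar Gaussian free field needs order $n^2\log n$ sweeps; see Ganguly and Gheissari (2021).

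Grenander and Sethuraman (1994) proposed to avoid this cost by sampling a limiting Gaussian field instead. Their theorems assume a Gaussian acceptor. They point out that the treatment of the rectangular window $A=1_{[-1,1]}$ by Chow and Grenander (1985) had resisted extension from chains to lattices. Gaussian limits are now known for many non-Gaussian interactions; see Buchholz, Cotar and Schweiger (2026) and, for the window without a weight on the triangular lattice, OpenAI (2026a). Such limits describe large scale averages. They do not produce a configuration with approximately the law (1.1).

In this paper we attack the computational question itself. For a class of log-concave acceptors that includes the window, we show that the whole configuration can be synthesized at a polylogarithmic cost per site, however strong the coupling. The precise conditions are in Section 2.

For Gaussian fields, multigrid Monte Carlo achieves this; see Goodman and Sokal (1989) and Kazashi, Müller and Scheichl (2024). The entropy contraction theorem of Ascolani, Lavenant and Zanella (2024) reaches non-Gaussian targets, at a rate governed by the ratio of upper and lower curvature bounds. The query bound of OpenAI (2026b) also needs both bounds, and does not count computation. The window has neither bound: its potential is flat up to an infinite wall. We know of no earlier nearly linear bound for it in dimension $d\ge2$.

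The proof has three parts. Section 3 shows that the walls, although each is seldom touched, together confine the field almost as a Gaussian acceptor would. Section 4 turns this into entropy decay for a particle moving in straight lines. That section rests on the Wasserstein acceleration method of Lu (2026), developed further by Monmarché and Wang (2026) and Mitra *et al.* (2026). Section 5 simulates each change of velocity at polylogarithmic amortized cost.

## 2. SYNTHESIS OF NON-GAUSSIAN RANDOM FIELDS

Throughout, $d\ge2$, $n\ge4$ is a power of two, and $0<\varepsilon\le1$. We assume that, for some $0<b\le\infty$,

$$A(t)=\exp(-a(t))\,1\{|t|\le b\},\qquad \int A<\infty, \tag{2.1}$$

$$a\text{ is even and convex},\quad a(0)=0,\quad |a'(t)|\le C(1+|t|)^C\ \text{ for }|t|<b, \tag{2.2}$$

$$Q=\exp(-w),\quad w\in C^2\text{ is even},\quad w(0)=0,\quad 0<q\le w''\le q'. \tag{2.3}$$

Derivatives of convex functions are right derivatives. An *operation* is an arithmetic operation, comparison, square root or logarithm on real numbers, a memory access, a uniform random draw, or an evaluation of $a'$ or $w'$.

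**THEOREM 1.** *Assume (2.1)–(2.3). There is a constant $C=C(d,A,Q)$ and an algorithm which, given $n$, $\varepsilon$ and $0<\delta<1/2$, returns a configuration whose law is within $\delta$ of $P$ in total variation. Its expected number of operations is at most $N(\log(N/\delta))^C$.*

**THEOREM 2.** *Assume (2.1)–(2.3) and fix $s_0>0$. Let $y$ have law $P$. At the sites of any given subset of $\mathcal S$, observe $z_i=y_i+s_0\xi_i$, with independent standard normal errors $\xi_i$. For all $z$ outside a set of probability at most $\delta$, the conclusion of Theorem 1 holds for the posterior law of $y$ given $z$, with $C=C(d,A,Q,s_0)$.*

EXAMPLE 1. Take $a=0$ and $b=1$. This is the rectangular window, and $P$ is a weighted law on Lipschitz functions.

EXAMPLE 2. Take $a(t)=|t|$ and $b=\infty$. This is the anisotropic total variation prior. The potentials $|t|^p$ with $p\ge1$, Huber's potential and $\log\cosh t$ are also allowed, with or without a cutoff.

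The proofs are completed in Section 5. We first reduce to a polytope.

Constants $c,C>0$ depend only on $d,A,Q,s_0$. Let $L\ge\log N$ be an integer larger than a suitable constant. We write $F\lesssim G$ for $F\le L^CG$. We use the normalized configuration $x=y/\varepsilon$. To treat priors and posteriors together, we allow site potentials $w_i\in C^2$ with

$$q\le w_i''\le C,\qquad |w_i'(0)|\le L^2. \tag{2.4}$$

Put $b_*=b$ if $b<\infty$, and $b_*=L$ otherwise. Let $m$ be the largest power of two not exceeding $\min(n,1/\varepsilon)$. Define

$$K=\{x:\ |\nabla_ex|\le b_*\text{ for all }e,\ \ |\varepsilon x_i|\le L\text{ for all }i\in m\mathbf Z^d\},$$

$$U(x)=\sum_ea(\nabla_ex)+\sum_iw_i(\varepsilon x_i).$$

Let $\pi$ be the probability density on $K$ proportional to $\exp(-U)$. On $K$ we have $|\varepsilon x_i|\le L+db_*$ at every site. Hence $|a'(\nabla_ex)|\lesssim1$ and $|w_i'(\varepsilon x_i)|\lesssim1$ on $K$.

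Fix an integer $r$ and a number $0<b_1<b$. We take $r=1$ if $b=\infty$. If $b<\infty$ we require $r\ge3$ and $r(b-b_1)\le b$. Let $\Delta_i=\{k:|k-i|_1<r\}$. The site $i$ is *good* if

- $|\nabla_ex|\le b_1$ for every edge meeting $\Delta_i$, and
- in case $b<\infty$, also $|x_k-x_i|\le b(r-3)$ whenever $|k-i|_1=r$.

Other sites are *bad*. A set is *$*$-connected* if it is connected when sites at $\ell^\infty$ distance one are joined. Let $\mathcal R\subset K$ be the set of configurations with all $|\nabla_ex|\le b_*$, all $|\varepsilon x_i|\le L/2$, and no $*$-connected set of $L$ bad sites.

**LEMMA 1.** *The constants $r$ and $b_1$ can be chosen so that $P(x\notin\mathcal R)\le N\exp(-cL)$.*

*Proof.* We use the chessboard estimate, as Miłoś and Peled (2015) did for the window. Since $A$ is even, $P$ is reflection positive in hyperplanes of sites. For events attached to distinct unit cubes, the estimate bounds the probability of their intersection by a product with one factor for each event. That factor is the $N$th root of the probability that all $N$ reflected copies of the event occur (Biskup, 2009, Theorem 5.8).

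The reflected copies of an edge contain a forest with $2^{-d}N$ edges. Extend it to a spanning tree. Bound by one all factors of (1.1) except those of the tree and $Q(\varepsilon x_0)$. The integral over the event that $|\nabla_ex|>s$ on the forest is then at most

$$C^N\varepsilon^{-1}\Big(\int_{|t|>s}A\Big)^{2^{-d}N}.$$

The full integral is at least $c^N\varepsilon^{-1}$, as one sees by restricting it to

$$|x_0|\le1/\varepsilon,\qquad |x_i-x_0|\le\tfrac12\min(1,b)\ \text{ for all }i. \tag{2.5}$$

Any set $F$ of edges contains $|F|/d$ or more that can be assigned to distinct cubes. Therefore

$$P(|\nabla_ex|>s\text{ for all }e\in F)\le u(s)^{|F|},\qquad u(s)=C\Big(\int_{|t|>s}A\Big)^{2^{-d}/d}. \tag{2.6}$$

Here $u(s)\to0$ as $s\uparrow b$, exponentially fast if $b=\infty$. This handles the first condition defining $\mathcal R$. The law of $y$ is even and $q$-strongly log-concave, so $P(|y_i|>L/2)\le2\exp(-qL^2/8)$. This handles the second.

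For the third we may assume $n>10r$, since otherwise $N<L$. If $b<\infty$, choose $b_0<b$ with $4d\,u(b_0)^{1/2}\le1/2$, and let $r\ge6b/(b-b_0)$. Every bad site has a witness of one of two types:

- an edge with $|\nabla_ex|>b_1$, for which there are $Cr^d$ choices;
- if $b<\infty$, at least $r/2$ edges with $|\nabla_ex|>b_0$ on a geodesic of length $r$ from the site, for which there are at most $(4d)^r$ choices.

A $*$-connected set of $L$ sites contains $k=\lceil L/(4r+1)^d\rceil$ sites that are pairwise more than $2r$ apart and are connected at range $2r+1$. To find them, select sites greedily. There are at most $N(Cr^d)^k$ such $k$-sets.

The witnesses of these $k$ sites are disjoint, and at least half have the same type. By (2.6), all $k$ sites are bad with probability at most $2^{k+1}\theta^{k/2}$. Here $\theta=\max(Cr^du(b_1),2^{-r})$, the second entry being absent if $b=\infty$. Choose $r$ large if $b<\infty$, and then $b_1$ close to $b$. The union bound becomes $2N2^{-k}$, which proves the lemma. ∎

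## 3. A TRANSPORT INEQUALITY

Write $H(\nu|\pi)$ for relative entropy, and put

$$\mathcal E(x)=\sum_e(\nabla_ex)^2+\varepsilon^2\sum_ix_i^2.$$

**THEOREM 3.** *Assume (2.1), (2.2) and (2.4). For every law $\nu$ with bounded density on $K$, there is a coupling $(X,X')$ of $\pi$ and $\nu$ such that*

$$E\,\mathcal E(X'-X)\lesssim H(\nu|\pi)+N\pi(\mathcal R^c).$$

*Proof.* By approximation and compactness we may assume that $\nu$ has a smooth positive density on $K$. Let $x\mapsto x+\psi(x)$ be the Brenier map from $\pi$ to $\nu$ for the usual Euclidean norm. Both densities are Lipschitz and bounded below on the convex set $K$. By Caffarelli (1992a, b), $\psi$ is therefore continuous on $K$ and $C^1$ inside, and $I+D\psi$ is symmetric and positive definite.

Change of variables gives

$$H(\nu|\pi)=E_\pi[U(x+\psi)-U(x)-\log\det(I+D\psi)].$$

Apply the divergence theorem to $\pi\psi$ on $sK$, and let $s\uparrow1$. Since $\psi\cdot\mathbf n\le0$ for the outer normal $\mathbf n$, we obtain

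$$\begin{aligned}H(\nu|\pi)={}&E_\pi[\operatorname{tr}D\psi-\log\det(I+D\psi)]\\&+E_\pi[U(x+\psi)-U(x)-\nabla U\cdot\psi]+\int_{\partial K}|\psi\cdot\mathbf n|\,\pi .\end{aligned} \tag{3.1}$$

Keeping such remainder terms is an idea used by Klartag (2014) and Cordero-Erausquin (2017). The point for us is that all the integrals are taken under $\pi$. Rare configurations thus remain rare, however far $\nu$ is from $\pi$.

Let $\Phi(t)=\sqrt{1+t^2}-1$. This function is even and convex, and it is comparable to $\min(t^2,|t|)$. Also $t-\log(1+t)\ge\Phi(t)/2$. Define

$$\eta_e=\nabla_e\psi,\qquad\omega_i=\Phi(D\psi)_{ii},\qquad\beta_e=a(\nabla_ex+\eta_e)-a(\nabla_ex)-a'(\nabla_ex)\eta_e.$$

Note that $|\eta_e|\le2b_*$. Let $\pi_e$ be $\pi/\sqrt2$ times surface measure on the facets $|\nabla_ex|=b_*$. Then (3.1) yields

$$E_\pi\Big[\sum_i\omega_i+\sum_e\beta_e+\varepsilon^2\sum_i\psi_i^2\Big]+\sum_e\int|\eta_e|\,d\pi_e\le CH(\nu|\pi). \tag{3.2}$$

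For a unit vector $v$, Jensen's inequality gives $\Phi(v\cdot D\psi\,v)\le v\cdot\Phi(D\psi)v$. Using coordinate vectors and their normalized sums and differences, we get

$$\Phi(\partial_j\psi_i)\le\omega_i+\omega_j. \tag{3.3}$$

It remains to bound $\sum_eE_\pi\eta_e^2$. If $\varepsilon\ge L^{-C_1}$, the term $\varepsilon^2\sum\psi_i^2$ in (3.2) already does so. We therefore assume $\varepsilon<L^{-C_1}$, with $C_1$ large.

Fix an edge $e_0$. If $n>10L$, let $B$ be the cube of radius $3L$ centered at an endpoint of $e_0$. Otherwise let $B=\mathcal S\setminus\{0\}$; in this case $m=n$. Let $\bar B$ consist of $B$ and its neighbors. Let $\xi$ be the restriction of $x$ to $B^c$, and write $\pi_\xi$ and $E_\xi$ for conditioning on it. Consider the measure

$$\kappa_B=\Big(\sum_{i\in\bar B}\omega_i+\sum_{e\text{ meets }B}\beta_e\Big)\pi+\sum_{e\text{ meets }B}|\eta_e|\,\pi_e .$$

Let $\kappa(\xi)$ be the density of its $\xi$-marginal with respect to the law of $\xi$.

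Fix $\xi$ with $\pi_\xi(\mathcal R)\ge1/2$. The other values of $\xi$ have probability at most $2\pi(\mathcal R^c)$. Since $\varepsilon$ is small, the site constraints of $K$ are inactive in $B$. So $\pi_\xi$ is log-concave on a convex body of diameter $\lesssim1$, defined by edge constraints alone. On this body the sum of the site terms of $U$ oscillates by at most one.

Call an edge meeting $B$ *controlled* if $E_\xi\eta_e^2\le L^{C_2}\kappa(\xi)$, where $C_2$ is large. We will join the endpoints of $e_0$ by controlled edges.

*Step 1: conditional variances.* A log-concave law on a body of diameter $R$ satisfies $E|g-\operatorname{med}g|\le CR\,E|\nabla g|$ (Kannan, Lovász and Simonovits, 1995). Let $\bar\eta_e$ be a conditional median of $\eta_e$, and put $h=\eta_e-\bar\eta_e$. Taking $g=h|h|$ gives $E_\xi h^2\le CR\,E_\xi|h||\nabla h|$, the gradient being in the coordinates of $B$.

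Since $|h|\le4b_*$, we have $CR|h|t\le h^2/2+L^C\Phi(t)$ for all $t\ge0$. By (3.3), $\Phi(|\nabla h|)\lesssim\sum_{\bar B}\omega_i$. Hence

$$E_\xi(\eta_e-\bar\eta_e)^2\lesssim\kappa(\xi). \tag{3.4}$$

*Step 2: detection along a line.* Let $S\subset B$ be nonempty, and let $e$ belong to its edge boundary $\partial S$. On the line $\ell=\{x+t1_S\}$, the conditional density $p(t)$ lives on an interval $I$ of length at most $2b_*$.

Put $\alpha=L^{-C_3}$, with $C_3$ large enough for Steps 3 and 4. We say that $x$ *detects* $e$ if $p\ge\alpha$ on some closed interval $J\subset I$ containing $0$, and one of the following holds.

(i) An endpoint of $J$ lies on a facet $|\nabla_ex|=b_*$.

(ii) The derivative of $t\mapsto a(\nabla_e(x+t1_S))$ increases by at least $\alpha$ across the part of $J$ at distance at least $\alpha$ from its endpoints.

We claim that *if, for some $S$, the edge $e$ is detected with $\pi_\xi$-probability at least $\alpha$, then $e$ is controlled.* Put

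$$\kappa(\ell)=\int_I\Big(\sum_{\bar B}\omega_i+\beta_e\Big)p\,dt+\sum p\,|\eta_e|,$$

where the last sum is over the endpoints of $I$ on a facet of $e$. Since $\nabla_ex$ moves at unit speed along $\ell$, we have $E_\xi\kappa(\ell)\le\kappa(\xi)$.

The oscillation of $\eta_e$ on $J$ is at most $\alpha^{-1}\int|\partial_t\eta_e|\,p\,dt$, and also at most $4b_*$. By (3.3) and Jensen's inequality, its square is $\lesssim\kappa(\ell)$.

In case (i), at the endpoint in question, $\eta_e^2\le2b_*\kappa(\ell)/\alpha$.

In case (ii), put $h=\min(\alpha,\inf_J|\eta_e|)$. If $h>0$, then $\eta_e$ has constant sign on $J$. Taylor's formula reads

$$\beta_e=\int\big(|\eta_e|-|s-\nabla_ex|\big)_+\,a''(ds),$$

where $s$ ranges over the side of $\nabla_ex$ given by that sign. Integrating over $J$ gives $\kappa(\ell)\ge\alpha^2h^2/2$. Thus $\inf_J\eta_e^2\lesssim\kappa(\ell)$ in this case too.

Consequently $\eta_e(x)^2\lesssim\kappa(\ell)$ whenever $x$ detects $e$. Integrating over those $x$ and using (3.4) gives $\bar\eta_e^2\lesssim\kappa(\xi)$. A second use of (3.4) proves the claim.

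*Step 3: every $\partial S$ contains a controlled edge.* On each line, $-\log p$ is convex and $G$-Lipschitz, with $1\le G\lesssim1$. For $k=1,2$ let $J_k=\{p\ge\exp(-k)\max p\}$. On $J_2$ we have $p\ge c/b_*$. Either $J_2=I$ or $|J_2|\ge1/G$. So $J_2$ has conditional probability at least $L^{-C}$.

If $J_2$ reaches an end of $I$, then (i) holds for some edge of $\partial S$. Otherwise $J_1$ is at distance at least $1/G$ from the endpoints of $J_2$. The derivative of $-\log p$ increases by at least $2/|I|\ge1/b_*$ across $J_1$. The site terms account for at most $C\varepsilon^2|B|b_*\le1/(2b_*)$ of this. So (ii) holds for some edge of $\partial S$.

As $|\partial S|\lesssim1$, some edge of $\partial S$ is detected with probability at least $\alpha$. It is controlled by Step 2.

In particular, *every site of $B$ is joined to $B^c$ by controlled edges.* Otherwise its controlled component would be a set $S$ contradicting what we just proved. If $n\le10L$, then $B^c$ is one site, and the endpoints of $e_0$ are joined. From now on let $n>10L$.

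*Step 4: good sites.* Let $i$ be within distance $L+1$ of the center of $B$, and suppose $\pi_\xi(i\text{ is good})\ge1/(4|B|)$. We show that each edge $e=\{i,j\}$ is controlled, using $S=\{i\}$.

Suppose $b=\infty$. Choose $s>0$ with $a'(s)>0$, and let $J=\{|t|\le b_1+s+1\}$. If $i$ is good, the product of the edge factors along the line is at least $c$ on $J$. Its integral is at most $\int A$. So $p\ge c$ on $J$, and (ii) holds. Step 2 applies.

Suppose $b<\infty$. Then $p\ge c$ on all of $I$. Hence $x$ detects $e$, by (i), whenever $x_j$ is strictly the smallest value at a neighbor of $i$. Given $x$ for which $i$ is good, define

$$x'_k=\max\big(x_k,\ x_j+b_1-b_1|k-i|_1\big),\qquad|k-i|_1\le r.$$

When $|k-i|_1=r$, the second entry is at most $x_i-b(r-3)\le x_k$. So only values in $\Delta_i$ change. All edges meeting $\Delta_i$ still have increments at most $b_1$, and now $x_i'-x_j'=b_1$.

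Lower $x_j'$ by $(b-b_1)/2$. Then perturb the values in $\Delta_i$ arbitrarily by less than $(b-b_1)/8$. Every configuration so obtained lies in $K$ and detects $e$. The conditional density of the values in $\Delta_i$, given the rest, is at least $c$ on its support. Therefore $e$ is detected with probability at least $c\,\pi_\xi(i\text{ is good})$, and Step 2 applies.

*Step 5: joining the endpoints.* Let $\mathcal D$ be the set of sites within distance $L+1$ of the center that fail the hypothesis of Step 4. With $\pi_\xi$-probability at least $3/4$ they are all bad. So they are all bad in some configuration of $\mathcal R$, and the $*$-components of $\mathcal D$ have fewer than $L$ sites.

If an endpoint of $e_0$ is outside $\mathcal D$, then $e_0$ is controlled. Otherwise both endpoints lie in one $*$-component. Let $\Gamma$ be its exterior boundary: the sites outside it that are $*$-adjacent to it and can be joined to $B^c$ by a lattice path avoiding it.

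For $d\ge2$, the exterior boundary of a finite $*$-connected set is connected in the lattice (Kesten, 1986, Lemma 2.23). The set $\Gamma$ is disjoint from $\mathcal D$, so all edges at its sites are controlled. The controlled paths from the two endpoints to $B^c$ both meet $\Gamma$. Hence the endpoints are joined.

Summing $\eta_e$ along the joining path gives $E_\xi\eta_{e_0}^2\lesssim\kappa(\xi)$. Therefore

$$E_\pi\eta_{e_0}^2\lesssim\kappa_B(K)+\pi(\mathcal R^c).$$

Sum over $e_0$. Each term of (3.2) is counted $\lesssim1$ times. This completes the proof of Theorem 3. ∎

## 4. CONVERGENCE OF A PIECEWISE LINEAR PROCESS

In this section $K$ is a polytope in an arbitrary $N$-dimensional Euclidean space, with standard Gaussian density $\gamma$. The target is $\pi\propto\exp(-U)$ on $K$, where

$$U(x)=\sum_fU_f(g_f\cdot x)$$

and each $U_f$ is convex and 1-Lipschitz. Let $W_2$ be the quadratic Wasserstein distance. For some $\Lambda\ge2$ and $\zeta\ge0$ we assume

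$$\{|x|\le1/\Lambda\}\subset K\subset\{|x|\le\Lambda\sqrt N\}, \tag{4.1}$$

$$\text{there are at most }\Lambda^2N\text{ factors, and }\sum_f(g_f\cdot v)^2\le\Lambda^2|v|^2, \tag{4.2}$$

$$W_2^2(\nu,\pi)\le\Lambda^2\big(H(\nu|\pi)+\zeta\big)\ \text{ for all }\nu\text{ with bounded density on }K. \tag{4.3}$$

The position $X_t$ moves with velocity $V_t$, which changes in two ways.

*Wall hits.* On a facet with outer normal $\mathbf n$, replace $V$ by $V-(V\cdot\mathbf n+R)\mathbf n$. Here $R>0$ is a fresh random variable with density $t\exp(-t^2/2)$.

*Kicks.* For a factor $f$, put $g=\operatorname{sgn}(U_f')g_f$ and $u=g\cdot V$. At rate $|U_f'|(1+u)_+$, replace $V$ by $V-\vartheta g$, where

$$\Pr(\vartheta>s)=\exp\Big(-\int_0^s\max(1,\,t|g|^2-u)\,dt\Big).$$

To draw $\vartheta$, equate the integral to an exponential variable and solve a quadratic equation.

Related dynamics appear in Gryazina and Polyak (2014), Michel, Durmus and Sénécal (2020), and Monmarché, Rousset and Zitt (2020). The ordinary bouncy particle sampler has a dimension-dependent entropy bound; see Lu and Luo (2026). Our kicks are chosen to make the mean impulse a Lipschitz function of the velocity.

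**LEMMA 2.** *A kick maps the measure $(1+u)_+\gamma$ to $\max(1,-u)\gamma$. The function $\mu(u)=(1+u)_+E\vartheta$ is 2-Lipschitz, satisfies $0\le\mu(u)\le(1+u)_+$, and has $\int\mu(g\cdot v)\gamma(v)\,dv=1$.*

*Proof.* Put $u_s=g\cdot(v+sg)$. Since $u+\max(1,-u)=(1+u)_+$, the fundamental theorem of calculus gives

$$\gamma(v)=\int_0^\infty(1+u_s)_+\,\gamma(v+sg)\exp\Big(-\int_0^s\max(1,-u_t)\,dt\Big)ds.$$

Multiplying by the stopping rate $\max(1,-u)$ proves the first claim. Integrating in $v$ proves the last.

For $u\ge-1$ put $s=(1+u)/|g|^2$. Then $E\vartheta=1-\theta\exp(-s)$, with $\theta\in[0,1]$ independent of $u$. So $\mu'=1-\theta(1-s)\exp(-s)\in[0,2]$. ∎

**LEMMA 3.** *Started from $\Pi=\pi\otimes\gamma$, the process is almost surely well defined and is stationary. It has a finite mean number of jumps per unit time.*

*Proof.* Let $\lambda(x,v)$ be the total kick rate. Let $\beta^-$ be the finite measure equal to $\lambda\Pi$ inside $K$ and to $(v\cdot\mathbf n)_+\Pi$ on the facets. By Lemma 2 and the choice of $R$, the jumps map $\beta^-$ to the measure $\beta^+$ equal to $(\lambda-v\cdot\nabla U)\Pi$ inside and to $(v\cdot\mathbf n)_-\Pi$ on the facets.

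Along almost every chord $x+sv$, the density of $\Pi$ solves

$$p'=-\lambda p+(\lambda-v\cdot\nabla U)p .$$

By Duhamel's formula, $\Pi$ is therefore the occupation measure of one straight segment started from $\beta^+$, and that segment ends with distribution $\beta^-$. In particular it almost never ends on a face of lower dimension.

So $\beta^+$ is a finite invariant measure for the chain of states just after jumps. The durations of the segments form a stationary positive sequence, whose sum diverges. The Palm inversion formula now gives a stationary process with marginal $\Pi$ and jump intensity equal to the mass of $\beta^+$. By the Markov property it is our process. ∎

Let $\tau=5\Lambda$ and $\chi(t)=6t(\tau-t)/\tau^3$. A *run* draws a fresh velocity from $\gamma$ and follows the process for an independent time with density $\chi$ on $[0,\tau]$.

**THEOREM 4.** *Assume (4.1)–(4.3). Let $\nu$ have bounded density on $K$, and put $H_0=H(\nu|\pi)$. A run from $\nu$ ends in a law $\nu'$ with bounded density, and*

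$$H(\nu'|\pi)\le\min\Big\{H_0,\ \Big(1-\frac1{21\Lambda^6}\Big)H_0+\zeta\Big\}.$$

*Moreover $E|V_t|^2\le2N+4H_0$, and the mean number of wall hits is at most $C\Lambda^5(N+H_0)$.*

*Proof.* The path law is bounded by a multiple of the stationary one. This gives the density bound and all the integrability used below. Let $\nu_t$ be the law of $X_t$, and put

$$h(t)=H(\nu_t|\pi),\qquad k(t)=E\,H(\operatorname{Law}(V_t|X_t)\,|\,\gamma),\qquad D(t)=\tfrac12W_2^2(\nu_t,\pi).$$

By Lemma 3 and data processing, $h+k\le H_0$. Talagrand's inequality $W_2^2(\cdot,\gamma)\le2H(\cdot|\gamma)$ provides a vector $V^*$, standard Gaussian given $X_t$, with $E|V_t-V^*|^2\le2k$. The bound on $E|V_t|^2$ follows.

Write $\mu_f=\mu(\operatorname{sgn}(U_f')g_f\cdot V)$. The kicks exert the mean force $-\sum_f\mu_fU_f'g_f$. Hence

$$E[X\cdot V]\Big|_0^\tau=\int_0^\tau E\Big[|V|^2-\sum_f\mu_fU_f'\,g_f\cdot X\Big]dt-E\sum_{\rm hits}(V\cdot\mathbf n+R)(X\cdot\mathbf n).$$

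At a hit, $V\cdot\mathbf n\ge0$, $X\cdot\mathbf n\ge1/\Lambda$ and $ER>1$. The sum over $f$ is at most $(\Lambda\sqrt N+\Lambda|V|)\Lambda|X|$ in absolute value. This proves the bound on the number of hits.

We next show that, in the sense of distributions,

$$D''\le2k-h+2\Lambda^2\sqrt{2k}\;W_2(\nu_t,\pi). \tag{4.4}$$

We first replace the initial joint law by a smooth average of the laws at times in $(s,2s)$. This makes the law, and the mean impulse at the walls, smooth in $t$. It preserves $h+k\le H_0$. We remove this averaging at the end.

Let $X'=X_t+\sigma\Xi$, where $\Xi$ is independent of everything else and has density proportional to $\exp(-\sqrt{1+|x|^2})$. Let $\rho$ be the density of $X'$. Let $\bar v$ and $\Theta$ be the conditional mean and covariance of $V_t$ given $X'$. Conservation of mass and the balance of momentum give

$$\partial_t\rho+\operatorname{div}(\rho\bar v)=0,\qquad\rho(\partial_t\bar v+\bar v\cdot\nabla\bar v)=-\operatorname{div}(\rho\Theta)-F. \tag{4.5}$$

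Here $F$ is the convolution of the density of $\sigma\Xi$ with the vector measure

$$E\Big[\sum_f\mu_fU_f'g_f;\ X_t\in dx\Big]+\mathbf n\,\varpi_t(dx),$$

and $\varpi_t\ge0$ is the mean impulse per unit time on the facets.

Since $K$ is bounded, $\rho$ is comparable to the smoothing kernel. Each derivative of that kernel is bounded by a multiple of the kernel. Thus $\bar v$, $\Theta$ and $F/\rho$ are bounded, together with their derivatives.

Fix $t$. Let $T$ be the Brenier map from $\rho$ to $\pi$, and put $Z=T(X')$. Move $X'$ along the flow of $\bar v$ while keeping $Z$ fixed. The cost of this coupling touches $D_\sigma=\frac12W_2^2(\rho,\pi)$ from above at $t$, and its second derivative is uniformly bounded. So $D_\sigma$ is semiconcave, and (4.5) gives

$$D_\sigma''\le E|\bar v|^2+E\operatorname{tr}\big(\Theta(I-DT)\big)-\int(x-T)\cdot F\,dx. \tag{4.6}$$

Here $DT$ is the almost everywhere derivative. In the integration by parts we discarded the singular part of the derivative of $T$, which is positive semidefinite.

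A law with mean $\bar v$ and covariance $\Theta$ has entropy relative to $\gamma$ at least $\frac12(|\bar v|^2+\operatorname{tr}\Theta-N-\log\det\Theta)$. Also $\operatorname{tr}(\Theta DT)\ge N+\log\det\Theta+\log\det DT$. Conditioning on $X'$ instead of $X_t$ can only decrease $k$. The equation $\rho=\pi(T)\det DT$ holds almost everywhere (Villani, 2003, Chapter 4). Hence the first two terms of (4.6) sum to at most

$$2k-\int\rho\log\rho+\int\pi\log\pi. \tag{4.7}$$

Consider the last term of (4.6). Since $\Xi$ is centered, we may replace $x$ in $x-T$ by the unsmoothed position. The walls then contribute a nonpositive amount, because $T$ takes values in $K$. The kicks contribute

$$-\sum_fE\big[\mu_f\,U_f'(g_f\cdot X_t)\;g_f\cdot(X_t-Z)\big].$$

Replace $V_t$ by $V^*$ inside $\mu_f$. By Lemma 2 and (4.2), the error is at most

$$2\sum_fE\,|g_f\cdot(V_t-V^*)|\,|g_f\cdot(X_t-Z)|\le2\Lambda^2\sqrt{2k}\,\big(E|X_t-Z|^2\big)^{1/2}.$$

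After the replacement, $\mu_f$ has conditional mean one given $(X_t,\Xi)$. What remains is $-E\,\nabla U(X_t)\cdot(X_t-Z)$, which is at most $EU(Z)-EU(X_t)$ by convexity.

Add this to (4.7) and let $\sigma\to0$. As $\nu_t$ has a bounded density with compact support, the entropies converge boundedly. This proves (4.4).

By (4.3), (4.4) and $k\le H_0-h$,

$$D''\le5\Lambda^6(H_0-h)-\tfrac12h+\tfrac12\zeta.$$

On the other hand, two integrations by parts and (4.3) give

$$\int\chi D''\ge-12\tau^{-2}\sup D\ge-\tfrac14(H_0+\zeta).$$

Therefore

$$\big(5\Lambda^6+\tfrac12\big)\int\chi h\le\big(5\Lambda^6+\tfrac14\big)H_0+\zeta.$$

Convexity of entropy gives the asserted bound for the time-averaged process. Let $s\to0$ and use lower semicontinuity. This completes the proof of Theorem 4. ∎

## 5. SIMULATION ON $d$-DIMENSIONAL GRAPHS

We return to the lattice. We need a Euclidean norm comparable to $\mathcal E^{1/2}$ in which changes of velocity are sparse. We use the multilevel frame of Bramble, Pasciak and Xu (1990).

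Write $m=2^J$. For $0\le l\le J$, take the periodic Freudenthal triangulation of mesh $2^l$. These triangulations are nested, and each lattice edge is an edge of the finest one. Let $\varphi_{l,i}$, for $i\in2^l\mathbf Z^d$ modulo $n$, be the piecewise linear hat functions of level $l$. If $m=n$, the top level consists of the constant function one.

Put $\lambda_l=2^{l(1-d/2)}$ for $l<J$, and $\lambda_J=\varepsilon^{-1}m^{-d/2}$. Define

$$M\mathbf c=\sum_{l,i}\lambda_lc_{l,i}\varphi_{l,i},\qquad|x|_*=\min\{|\mathbf c|:M\mathbf c=x\}.$$

There are at most $2N$ coefficients.

**LEMMA 4.** *We have $\mathcal E(x)\le C(J+1)|x|_*^2$ and $|x|_*^2\le C(J+1)\mathcal E(x)$.*

*Proof.* Each function $\lambda_l\varphi_{l,i}$ has $\mathcal E\le C$. At the top level this uses $\varepsilon m>1/2$ when $m<n$. Functions of one level have bounded overlap. The Cauchy–Schwarz inequality over the levels gives the first bound.

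For the second, let $x^{(l)}$ be the level $l$ interpolant of the averages of $x$ over the cubes $i+[0,2^l)^d$. Then $x^{(0)}=x$. Each nodal value of $x^{(l)}-x^{(l+1)}$ is a convex combination of differences of averages over nearby cubes. By the Poincaré inequality, its square is at most $C\lambda_l^2\sum(\nabla_ex)^2$, the sum being over edges within distance $C2^l$.

So each such difference has coefficients with squared norm at most $C\mathcal E(x)$. The coefficients of $x^{(J)}$ have squared norm at most $\varepsilon^2\sum x_i^2$. Summing over the levels proves the bound. ∎

We apply Section 4 with the norm $|\cdot|_*$. The factors are $a(\nabla_ex)$ and $w_i(\varepsilon x_i)$, extended affinely beyond the ranges they take on $K$. They are $G$-Lipschitz with $G\lesssim1$, so we set $g_f\cdot x=G\nabla_ex$ or $G\varepsilon x_i$.

Lemma 4 gives (4.2). It also gives (4.1), because $|\nabla_ex|$ and $|\varepsilon x_i|$ are at most $\mathcal E(x)^{1/2}$, while $\mathcal E\lesssim N$ on $K$. Theorem 3 and Lemma 4 give (4.3). Thus all three conditions hold with

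$$\Lambda\lesssim1,\qquad\zeta=N\pi(\mathcal R^c). \tag{5.1}$$

**LEMMA 5.** *If $H(\nu|\pi)\lesssim N$ and $\nu$ has bounded density, a run from $\nu$ can be simulated exactly in $\lesssim N$ expected operations.*

*Proof.* Store $X=M\mathbf c$ and $V=M\dot{\mathbf c}$, keeping each coefficient as an affine function of time. Initially $\mathbf c$ is supported on level zero. We draw $\dot{\mathbf c}$ standard Gaussian, which makes $V$ standard Gaussian for $|\cdot|_*$.

An edge increment or a site value is a linear form in $O(\log N)$ coefficients. The corresponding hit or kick subtracts from $\dot{\mathbf c}$ a multiple of the coefficient vector of this form. It therefore changes $O(\log N)$ entries. The component of $\dot{\mathbf c}$ in $\ker M$ never changes, so Theorem 4 gives $E|\dot{\mathbf c}|^2\lesssim N$.

*Generating the kicks.* Let $g_{fk}$ be the entries of the coefficient vector of $g_f$. The rate of factor $f$ is at most $1+\sum_k|g_{fk}||\dot c_k|$. We propose kicks at these rates, which are constant between jumps, and accept each with the ratio of the true rate to the proposed one.

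Put $G_k=\sum_f|g_{fk}|$. The total proposed rate is $(d+1)N+\sum_kG_k|\dot c_k|$. A proposal from the first term is a uniformly chosen factor. For the second, choose $k$ with weight $G_k|\dot c_k|$ from a binary tree of partial sums. Then choose $f$ with weight $|g_{fk}|$ from a precomputed table.

By (4.2), $\sum_fg_{fk}^2\le\Lambda^2$. The number of nonzero entries $g_{fk}$ is $O(N\log N)$. Hence $\sum_kG_k^2\lesssim N$, and the mean proposed rate is $\lesssim N$. Each proposal costs $\lesssim1$.

*Finding the hits.* Assign each edge to a finest simplex containing it. Then $\nabla_ex$ is, up to orientation, a sum over the ancestors of that simplex. The term at level $l$ is a partial derivative of the level $l$ part of $x$, which is constant on the ancestor.

For each coordinate direction and each sign, form the forest of simplices. Let each node carry its signed partial derivative. Attach the edges as leaves carrying $-b_*$. Add further leaves carrying $\pm\varepsilon x_i-L$ for $i\in m\mathbf Z^d$. Delete branches without leaves, and insert nodes carrying zero, to obtain one binary tree with $O(N)$ nodes and depth $O(\log N)$.

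The sum along a path from the root to a leaf is a constraint function of $K$. A hit occurs when the largest such sum reaches zero. Changing one entry of $\dot{\mathbf c}$ changes the slopes carried by $O(1)$ nodes.

We maintain the largest sum by a kinetic tournament (Basch, Guibas and Hershberger, 1999). Each node stores its own affine function plus the function stored by its currently larger child, the *winner*. A node is *pending* if the other child has a larger slope than the winner. A pending node stores the time of overtaking, and every node stores the earliest such time in its subtree. An overtaking or a change of slope is processed along the ancestors in $O(\log N)$ operations. The simulation advances to the earliest of the next overtaking, the next zero of the root function, the next proposed kick, and the end of the run.

We count overtakings by the potential argument known from kinetic segment trees. Let $\Psi$ be the sum of $1+\text{depth}$ over the pending nodes. Initially $\Psi=O(N\log N)$. A change of a carried slope affects only ancestors, so it raises $\Psi$ by $O(\log^2N)$.

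After an overtaking, the node concerned is no longer pending, and its stored slope has increased. The increase travels upward as long as the affected child is the winner, and makes none of those ancestors pending. It stops at the first ancestor where the affected child is the loser. Only that ancestor can become pending, and it has smaller depth. So every overtaking lowers $\Psi$ by at least one.

The number of overtakings is therefore $\lesssim N$ plus $L^C$ times the number of jumps. The mean number of jumps is $\lesssim N$, by Theorem 4 and the bound on the proposed rate. Building the tables and evaluating $M\mathbf c$ at the end cost $\lesssim N$. ∎

*Proof of Theorems 1 and 2.* Take $L=\lceil C_0\log(N/\delta)\rceil$, with $C_0$ large. Let $p$ be the probability of $\mathcal R^c$ under the target, which is the prior or the posterior. The law $\pi$ is the target conditioned on $K$, and $\mathcal R\subset K$. So $\pi(\mathcal R^c)\le p$, and $\pi$ is within $p$ of the target in total variation.

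For the prior, (2.4) holds, and $p\le N\exp(-cL)$ by Lemma 1.

For the posterior, $w_i(t)=w(t)+(t-z_i)^2/(2s_0^2)$ at the observed sites. With probability at least $1-\delta/2$, all $|z_i|\le L$, and then (2.4) holds. The mean of $p$ over the data is the prior probability of $\mathcal R^c$. By Markov's inequality, $p\le2N\exp(-cL)/\delta$ with probability at least $1-\delta/2$. We fix data with both properties.

Start from the uniform law on the set (2.5), which is contained in $K$ and is sampled in $O(N)$ operations. The volume of $K$ is at most $(2L/\varepsilon)(2b_*)^{N-1}$, and the oscillation of $U$ on $K$ is $\lesssim N$. Hence the initial relative entropy is $\lesssim N$, uniformly in $\varepsilon$.

By Theorem 4 and (5.1), after $\lesssim1$ runs the relative entropy is at most $\delta^2/4+L^CNp$. The exponent $C$ does not depend on $C_0$. For large $C_0$ we thus have $L^CNp\le\delta^2/4$ and $p\le\delta/2$. By Pinsker's inequality, the output $\varepsilon X$ is within $\delta$ of the target.

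The entropy never increases, so Lemma 5 applies to every run. The expected total cost is at most $NL^C$. This completes the proofs of Theorems 1 and 2. ∎

## 6. REMARKS

Writing down a configuration takes $N$ operations, so Theorem 1 is optimal up to the logarithmic factor. The exponent $C$ given by the proof is large. We make no claim about speed at practical lattice sizes, and we have not analyzed rounding errors.

Condition (2.2) excludes acceptors that fall continuously to zero at a finite endpoint, such as the triangular window. It also excludes potentials of faster than polynomial growth. Acceptors that are not log-concave are not treated.

The model enters Theorem 2 only through (2.4) and the smallness of the posterior probability of $\mathcal R^c$. Arbitrary data may press large regions against the walls, and our proof does not cover that situation.

The lattice is used in the chessboard estimate, in the local argument of Section 3, and in the multilevel frame. It would be interesting to know whether the window prior can be synthesized in nearly linear time on every graph of bounded degree.
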